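# An Algorithm and a Dichotomy for Approximating Belief Networks by Sum-Product Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A belief network can be compiled into a small tractable model when it can be divided recursively by small d-separating sets. We study what is needed when some variables are hidden and a small error in total variation is allowed. The answer is a graph parameter, the *sampling width* $k$, which may be constant while the treewidth is arbitrarily large. For $n$ variables with at most $q$ states each, a randomized algorithm builds a sum-product network of size $(nq/\varepsilon)^{O(k)}$ that approximates the observed distribution within $\varepsilon$. Conversely, whenever $k\ge 7$ and $q\ge k^{18}$, some choice of tables forces size $\Omega(q^{ck/\log k})$ for error $1/4$, where $c>0$ is an absolute constant. Hence a class of dags has approximations of size polynomial in $n$ and $q$, for all tables, if and only if its sampling width is bounded. No complexity assumption is used.

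## 1 INTRODUCTION

Acid and de Campos (1996) asked how little we need to know in order to stop two parts of a belief network from influencing each other. They found a minimum d-separating set by means of a maximum flow. Separating sets also govern computation. When small ones can be nested into a junction tree, the network can be compiled into a small sum-product network (spn), which answers marginal and conditional queries in linear time (Darwiche 2003, Poon-Domingos 2011).

Often only some of the variables will ever be observed or queried, and a small error is acceptable. Our basic problem is then: *given a belief network and a set of observed variables, find a small spn whose distribution is close to that of the observed variables.* We want to know on which dags this is always possible, and which separating sets matter for it.

For exact computation there is strong evidence that treewidth cannot be avoided. Some results rest on complexity assumptions (Chandrasekaran et al. 2008, Kwisthout et al. 2010, Marx 2010). Others are unconditional lower bounds for circuits representing formulas or homomorphisms (Amarilli et al. 2020, Berkholz and Vinall-Smeeth 2023). For approximation, lower bounds are known for particular functions (Martens-Medabalimi 2014, de Colnet-Mengel 2020), and latent tree models have been fitted to belief networks in practice (Wang et al. 2008). We know of no earlier characterization of the dags that admit small approximations.

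We obtain one by changing how the bags of a junction tree are measured. A bag may contain any number of variables. It counts as small if few of them have a parent outside the bag, and few nodes intercept all directed paths from the bag to the observed variables. Let $k$ be the resulting width, for $n$ variables with at most $q$ states each. We prove the following.

- For all tables, an spn of size $(nq/\varepsilon)^{O(k)}$ with total variation error at most $\varepsilon$ can be built by a randomized algorithm (Theorem 2).
- On every dag with $k\ge7$, and for every $q\ge k^{18}$, some tables require size $\Omega(q^{ck/\log k})$ for error $1/4$ (Theorem 3).
- Bounded width is therefore necessary and sufficient for approximations of size polynomial in $n$ and $q$ (Theorem 4).

The width is tied to a weaker form of d-separation, in which only the chains with *at most one* head to head node must be intercepted. As an extension, we obtain polynomial-time approximate inference on dags of bounded width, with the error averaged over evidence drawn from the network.

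Section 2 gives the definitions. Section 3 relates the width to a flow problem. Section 4 develops the algorithm and its extension, and Section 5 proves the lower bound. Section 6 discusses what remains open.

## 2 PRELIMINARIES

Let $G=(\mathcal U,\mathcal E)$ be a dag and $O\subseteq\mathcal U$ a nonempty set of *observed* nodes. The other nodes are *hidden*. Directed paths include their endpoints and may have length zero. Nodes with no directed path to $O$ do not affect its distribution, so we assume throughout that $\mathcal U=\mathrm{An}(O)$, and put $n=|\mathcal U|$.

A *$q$-network* on $G$, with $q\ge2$, gives each node at most $q$ states and a conditional probability table. We write $P$ for the resulting distribution of $O$. The *moral graph* joins any two nodes lying in a common family $\{v\}\cup pa(v)$.

An *spn* is a rooted acyclic circuit whose leaves are nonnegative functions of single observed variables. The *scope* of a node is the set of variables below it. A product node multiplies children with disjoint scopes. A sum node takes a nonnegative weighted sum of children with equal scopes. The root has scope $O$, and the *size* is the number of nodes plus arcs. An *$\varepsilon$-approximation* is an spn computing a distribution $Q$ with
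$$\mathrm{TV}(P,Q)=\tfrac12\sum_{\mathbf o}|P(\mathbf o)-Q(\mathbf o)|\le\varepsilon .$$
Mixtures of product distributions and latent tree models are special cases of spns.

A *junction tree* is a tree whose nodes $t$ carry bags $B_t\subseteq\mathcal U$, such that every family lies in a bag and the bags containing any given node form a subtree. For $B\subseteq\mathcal U$ we define:

- an *entry* of $B$ is a node of $B$ with a parent outside $B$;
- an *outlet* of $B$ is a set $K\subseteq\mathcal U$ meeting every directed path from $B$ to $O$;
- the *cost* of $B$ is the larger of its number of entries and the minimum size of an outlet.

The cost of a junction tree is the largest cost of a bag. The **sampling width** $k=k(G,O)$ is the minimum cost of a junction tree.

Let $\mathrm{tw}$ be the treewidth of the moral graph. Every set is its own outlet, so $k\le \mathrm{tw}+1$, with equality when $O=\mathcal U$. The single bag $\mathcal U$ shows that $k\le|O|$.

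**Example.** Take a chain $u_1\to\dots\to u_m$ with observed roots $y_i\to u_i$. Divide the steps into consecutive epochs, and observe the last $u_i$ of each epoch. For each epoch $j$, add a hidden subnetwork $\Theta_j$ of arbitrary size and shape. It has no parents outside itself, and its nodes may be parents of the $u_i$ in epochs $j$ and $j+1$.

For step $i$ in epoch $j$, use the bag $\Theta_{j-1}\cup\Theta_j\cup\{u_{i-1},y_i,u_i\}$, omitting undefined terms. Its only entry is $u_{i-1}$. The node $y_i$ and the ends of epochs $j-1$, $j$ and $j+1$ form an outlet. Thus $k\le4$, although both the treewidth and $|O|$ are unbounded.

## 3 REDUCING WIDTH TO SEPARATION

In this section we show how to find either a junction tree of small cost or an obstruction to one. The algorithm will use the tree, and the lower bound will use the obstruction.

An *M-chain* from $x$ to $y$ consists of four directed paths arranged as
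$$x\leftarrow\cdots\leftarrow a\to\cdots\to c\leftarrow\cdots\leftarrow b\to\cdots\to y .$$
The paths may have length zero and may overlap. Its four *legs* are the node sets of these paths, from left to right, except that the final node $c$ is omitted from legs 2 and 3. The union of the legs is connected in the moral graph.

A family of M-chains is *disjoint* if, for each $i$, their $i$-th legs are pairwise disjoint. For $X\subseteq O$, let $\mu(X)$ be the maximum size of a disjoint family from $X$ to $O\setminus X$.

We compute $\mu$ by node splitting, as in (Acid-Campos 1996), with several layers, as in trek separation (Sullivant et al. 2010). Split each node $v$ into an arc $v^+\to v^-$ of capacity one. Replace each arc $u\to v$ by an arc $u^-\to v^+$ of infinite capacity. Take four copies, indexed by $i$, and reverse all arcs in copies 1 and 3. Finally, add infinite arcs $v_i^+\to v_{i+1}^+$ for $i=1,2,3$.

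Paths from $x_1^-$ to $y_4^-$ correspond to M-chains, and their unit arcs in copy $i$ correspond to leg $i$. A *cut for $X$* is a set containing every $x_1^-$ with $x\in X$ and no $y_4^-$ with $y\in O\setminus X$. Its capacity is that of the arcs leaving it. By the max-flow min-cut theorem, $\mu(X)$ is the minimum capacity of a cut for $X$.

The first proposition says that minimum cuts can be chosen compatibly.

**Proposition 1** *The function $\mu$ is submodular, with $\mu(X)=\mu(O\setminus X)$, $\mu(\emptyset)=0$ and $\mu(\{x\})\le1$. For each $X$ we can compute in polynomial time sets $A(X),K(X)\subseteq\mathcal U$, with $|K(X)|\le\mu(X)$, such that:*

1. *if $X\subseteq X'$, then $A(X)\subseteq A(X')$;*
2. *if $X\cap X'=\emptyset$, then $A(X)\cap A(X')=\emptyset$;*
3. *$K(X)$ contains every node of $A(X)$ with a child outside $A(X)$;*
4. *$K(X)$ meets every directed path from $\mathcal U\setminus A(X)$ to $X$.*

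**Proof:** The intersection and union of cuts for $X$ and $X'$ are cuts for $X\cap X'$ and $X\cup X'$. Cut capacity is submodular, hence so is $\mu$. The reflection $v_i^\pm\mapsto v_{5-i}^\pm$ reverses every arc. So the complement of the reflection of a cut for $X$ is a cut for $O\setminus X$ of the same capacity, which gives symmetry. Clearly $\mu(\emptyset)=0$, and the only arc leaving $x_1^-$ has capacity one.

Let $S_X$ be the smallest minimum cut for $X$, which a maximum flow provides. Put $A(X)=\{v:v_2^+\in S_X\}$. Let $K(X)$ consist of the nodes whose unit arc leaves $S_X$ in copy 1 or 2.

If $X\subseteq X'$, submodularity makes $S_X\cap S_{X'}$ a minimum cut for $X$. Hence $S_X\subseteq S_{X'}$, proving (1).

If $X\cap X'=\emptyset$, the complement of the reflection of $S_{X'}$ contains $S_{O\setminus X'}$, and therefore $S_X$. For $v\in A(X')$ the infinite arc forces $v_3^+\in S_{X'}$. So $v_2^+\notin S_X$, proving (2).

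If $v\in A(X)$ has a child $u\notin A(X)$, the path $v_2^+,v_2^-,u_2^+$ must leave $S_X$ through its unit arc. This proves (3).

A directed path from $v\notin A(X)$ to $x\in X$ gives a path from $x_1^-$ through copy 1 to $v_1^+$, and then to $v_2^+$. It must leave $S_X$ through a unit arc, proving (4). □

A *hierarchy* is a rooted binary tree obtained by repeatedly dividing $O$ into two nonempty parts until only singletons remain. Its *order* is the largest value of $\mu$ on any of its parts.

**Proposition 2** *From a hierarchy of order at most $h$, where $h\ge1$, we can compute in polynomial time a junction tree of cost at most $3h$ on the same tree.*

**Proof:** For adjacent tree nodes $t,t'$, let $X_{tt'}$ be the set of observed nodes at the leaves on the side of $t'$. By symmetry, $\mu(X_{tt'})\le h$. Let $A^\circ(X)$ consist of the nodes of $A(X)$ all of whose children are in $A(X)$. This set also increases with $X$. Define
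$$B_t=\mathcal U\setminus\bigcup_{t'\text{ adjacent to }t}A^\circ(X_{tt'}).$$

Suppose $v\notin B_t$, say $v\in A^\circ(X_{tt'})$. By monotonicity, $v$ is absent from every bag on $t$'s side of the edge $tt'$. So $t$ cannot lie between two bags containing $v$, and these bags form a subtree.

Next, fix $v$ and direct an edge from $t$ to $t'$ when $v\in A(X_{tt'})$. By (2), no edge receives both directions, so some $t$ has no outgoing edge. Neither $v$ nor a parent of $v$ then lies in any $A^\circ(X_{tt'})$. Hence $B_t$ contains the family of $v$.

The same reasoning shows that every entry of a bag $B_t$ lies in some $A(X_{tt'})$. By (3), all nodes of $B_t$ in these sets belong to $K=\bigcup_{t'}K(X_{tt'})$. By (4), $K$ also meets every directed path from the remaining nodes of $B_t$ to $\bigcup_{t'}X_{tt'}$. So $K$ is an outlet, after adding the observed node of $t$ if $t$ is a leaf. Its size is at most $3h$. □

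Call $W\subseteq O$ *well linked* if
$$\mu(Z)\ge\min(|W\cap Z|,|W\setminus Z|)\qquad\text{for all }Z\subseteq O.$$

This condition can be tested by flows. Given a partition $(W_1,W_2)$ of $W$, add an infinite *relay arc* $o_4^-\to o_1^-$ for each $o\in O\setminus W$. Use the sources $x_1^-$, $x\in W_1$, and the sinks $y_4^-$, $y\in W_2$. The maximum flow is then
$$\min\{\mu(Z):W_1\subseteq Z\subseteq O\setminus W_2\}.\tag{1}$$
Indeed, no relay arc leaves a cut for such a set $Z$. Conversely, a finite source-sink cut $S$ in the new network is a cut for $Z=W_1\cup\{o\in O\setminus W:o_1^-\in S\}$.

The next proposition applies the argument of (Oum-Seymour 2006) to $\mu$.

**Proposition 3** *Given $h\ge1$, we can find in time $2^hn^{O(1)}$ either a hierarchy of order at most $h$ or a well linked set of size $h$.*

**Proof:** Start with the part $O$, for which $\mu(O)=0$. Consider a part $C$ with $|C|\ge2$ and $\mu(C)\le h$. If $\mu(C)<h$, split off any single node. By symmetry and submodularity, both new parts have value at most $h$.

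If $\mu(C)=h$, take $h$ disjoint M-chains from $O\setminus C$ to $C$. Let $W$ be their $h$ starting nodes, and test $W$ using eq. (1). If it is well linked, stop. Otherwise we obtain $Z$ with $\mu(Z)<\min(|W\cap Z|,|W\setminus Z|)$.

The chains starting in $W\setminus Z$ show that $\mu(C\cup Z)\ge|W\setminus Z|>\mu(Z)$. Therefore
$$\mu(C\cap Z)\le\mu(C)+\mu(Z)-\mu(C\cup Z)<h.$$
Replacing $Z$ by its complement gives $\mu(C\setminus Z)<h$. Neither set equals $C$, so they divide it into two nonempty parts. At most $|O|-1$ divisions are made. □

It remains to see that well linked sets really are obstructions.

**Proposition 4** *Every well linked set has size at most $16k$.*

**Proof:** Suppose $W$ is well linked and $h=|W|>16k$. Take a junction tree of cost $k$. As in any tree decomposition, some bag $B$ leaves at most $h/2$ nodes of $W$ in each component of the moral graph minus $B$.

Let $K$ be an outlet of $B$ with $|K|\le k$. It contains $O\cap B$, so $|W\cap B|\le k$. Adding components one at a time, we obtain a union $C$ containing between $h/4$ and $3h/4$ nodes of $W$. Put $Z=O\cap C$.

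Consider an M-chain from $Z$ to $O\setminus Z$. Suppose that legs 1 and 4 avoid $K$, and that legs 2 and 3 contain no entry of $B$. Then legs 1 and 4 avoid $B$, so $a,b\notin B$. Legs 2 and 3 also avoid $B$, because their first node in $B$ would be an entry. The legs thus connect $C$ to a node outside $C$ while avoiding $B$, which is impossible.

Consequently $\mu(Z)\le4k<h/4$, contradicting well linkedness. □

**Theorem 1** *A rooted binary junction tree with at most $2n$ bags and cost at most $51k$ can be found in time $2^{O(k)}n^{O(1)}$. For every integer $h$ with $1\le h<k/3$, there is a well linked set of size $h$.*

**Proof:** Apply Proposition 3 for $h=1,2,\dots$. By Proposition 4, it returns a hierarchy for some $h\le16k+1$, and Proposition 2 gives the tree. If $3h<k$, Proposition 2 rules out a hierarchy of order at most $h$. □

Thus the sampling width equals, up to constant factors, one plus the minimum order of a hierarchy.

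## 4 THE ALGORITHM

### 4.1 THE ALGORITHM FOR THE BASIC PROBLEM

A *response function* $\omega_v$ assigns a state of $v$ to each configuration of its parents. We draw it by sampling each row of the table independently. Independent response functions generate the distribution of the network through the equations $x_v=\omega_v(x_{pa(v)})$. Write $\omega_D$ for the response functions of a set $D$.

Suppose we draw $p$ response functions at each node. Forward sampling combines them in $p$ ways, which is too few to cover a large observed space. Using all $p^n$ combinations, as in tensor Monte Carlo (Aitchison 2019), brings back the treewidth. We select the combinations with a linear code that runs against the direction of the arcs.

**Coded sampling.** Fix a prime $p$.

1. For each node $v$, draw independent response functions $\omega_v^{(i)}$, $i\in\mathbb F_p$.
2. For each arc $v\to u$ with $v$ hidden, draw an independent uniform $\gamma_{vu}\in\mathbb F_p$.
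3. For a *seed* $z\in\mathbb F_p^{O}$, define *indices*, from children to parents, by
$$\ell_v=z_v\quad(v\in O),\qquad \ell_v=\sum_{u:\,v\to u}\gamma_{vu}\ell_u\quad(v\notin O).\tag{2}$$
4. Define *values*, from parents to children, by
$$x_v=\omega_v^{(\ell_v)}(x_{pa(v)}).\tag{3}$$

Let $\hat P(\mathbf o)$ be the fraction of seeds for which $x_O=\mathbf o$. Only steps 1 and 2 are carried out explicitly; the seeds are never enumerated.

The coefficients are those of random linear network coding (Ho et al. 2006). Approximating a distribution by a random codebook goes back to (Wyner 1975), and orthogonal-array sampling (Owen 1992) also uses structured sets of indices. Other combinations of sampling and exact summation appear in (Bidyuk-Dechter 2007) and (Gogate-Dechter 2012).

We first bound how much the randomness behind an outlet can reveal about $O$. This is a chi-square relative of the entropic bottleneck bounds in (Finkelstein et al. 2021). Sums below range over values of positive probability.

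**Proposition 5** *If $K$ is an outlet of $D$, then*
$$\sum_{\mathbf o}\frac{E\,[P(\mathbf o\mid\omega_D)^2]}{P(\mathbf o)}\le q^{|K|}.$$

**Proof:** Let $L$ be the set of nodes having a directed path to $O$ that avoids $K$. Then $L\cap D=\emptyset$, and $L\cup K$ contains both $O$ and all parents of $L$. Hence $x_O$ is a function of the pair $(\omega_L,x_K)$.

By Cauchy–Schwarz, $(\sum a_i)^2/\sum b_i\le\sum a_i^2/b_i$. So replacing $x_O$ by this pair can only increase the sum. Since $\omega_L$ and $\omega_D$ are independent, the new sum is
$$\sum_{\mathbf w}\Pr(\omega_L=\mathbf w)\sum_{\mathbf c}\frac{E\,[\Pr(x_K=\mathbf c\mid\mathbf w,\omega_D)^2]}{\Pr(x_K=\mathbf c\mid\mathbf w)} .$$
The square of a probability is at most that probability, so each fraction is at most one. There are at most $q^{|K|}$ values $\mathbf c$. □

The next proposition shows that a field of polynomial size suffices, whatever the width.

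**Proposition 6** *For every $q$-network,*
$$E\sum_{\mathbf o}\frac{(\hat P(\mathbf o)-P(\mathbf o))^2}{P(\mathbf o)}\le\Big(1+\frac{q-1}{p}\Big)^n-1.$$

**Proof:** The support of $\hat P$ lies in that of $P$, so the left side is $E\sum_{\mathbf o}\hat P(\mathbf o)^2/P(\mathbf o)-1$. Now $\hat P(\mathbf o)^2$ is the probability that two independent uniform seeds $z,z'$ both produce $\mathbf o$. The indices are linear in the seed, so the two runs have equal indices exactly on
$$D=\{v:\ell_v(z-z')=0\}.$$

Condition on $z,z'$ and $\gamma$. The runs share their response functions on $D$ and have independent ones elsewhere. Thus both produce $\mathbf o$ with probability $E[P(\mathbf o\mid\omega_D)^2]$.

Let $K$ consist of the nodes of $D$ that are observed or have a child outside $D$. A directed path from $D$ to $O$ either stays in $D$ or leaves it, so $K$ is an outlet of $D$. By Proposition 5, it suffices to bound $E\,q^{|K|}$.

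Reveal the indices of $z-z'$ from children to parents. An observed node has a uniform index, given those already revealed. So does a hidden node with a child of nonzero index, because the coefficient of that child is fresh. Any other hidden node is outside $K$. Each node therefore joins $K$ with conditional probability at most $1/p$, which gives $E\,q^{|K|}\le(1+(q-1)/p)^n$. □

The same code keeps the number of configurations of each bag small.

**Proposition 7** *Given a rooted binary junction tree with at most $2n$ bags and cost at most $r$, the distribution $\hat P$ is computed by an spn of size $O(n(qp^2)^{3r})$. It can be built in time polynomial in this bound and the size of the tables.*

**Proof:** Assign each node a *home*, a tree node whose bag contains its family. For a hidden $v\in B_t$, define the partial sum
$$\sigma_v^t=\sum\gamma_{vu}\ell_u,$$
taken over the children $u$ of $v$ whose home lies in the subtree rooted at $t$. The *state* of $t$ lists the values, indices and partial sums of the nodes of $B_t$.

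*There are few states.* Let $K$ be an outlet of $B_t$ with $|K|\le r$. Let $C\supseteq B_t$ consist of the nodes all of whose directed paths to $O$ meet $K$. A node of $C\setminus K$ is hidden and has all its children in $C$. By induction from children to parents, every linear form $\ell_v$ with $v\in C$ lies in the span of $\{\ell_u:u\in K\}$. So does $\sigma_v^t$ for every $v\in B_t\setminus K$.

At most $r$ partial sums remain. Hence the vector of indices and partial sums at $t$ ranges over a subspace of dimension at most $2r$, which Gaussian elimination finds.

Call a state *admissible* if this vector lies in that subspace and eq. (3) holds at every node of $B_t$ that is not an entry. Such a state is determined by the vector and the values of the entries. There are at most $(qp^2)^r$ admissible states, and we can list them.

*Seeds are described by local conditions.* Choose an admissible state at every tree node. Call the choice *consistent at $t$* if:

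- $t$ and each of its children agree on the values and indices of shared nodes;
- each $\sigma_v^t$ equals the sum of $\sigma_v^{t'}$ over the children $t'$ whose bags contain $v$, plus the terms $\gamma_{vu}\ell_u$ for children $u$ of $v$ with home $t$;
- $\sigma_v^t=\ell_v$ whenever $B_t$ is the highest bag containing the hidden node $v$.

Every seed gives a choice that is consistent everywhere, by the subtree property. Conversely, such a choice gives each node a single index and value. The indices satisfy eq. (2), because the homes of all children of $v$ lie at or below the highest bag containing $v$. The values satisfy eq. (3), because no node is an entry of its home. Thus consistent choices correspond bijectively to seeds.

*The circuit.* For an admissible state $\tau$ of $t$, put
$$g_{t,\tau}(\mathbf o)=\prod_{\substack{v\in O\\ \text{home}(v)=t}}\mathbf 1[\mathbf o_v=x_v(\tau)]\ \sum_{(\tau_{t'})}\ \prod_{t'}g_{t',\tau_{t'}}(\mathbf o).$$
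Here $t'$ ranges over the children of $t$, and the sum is over their states that are consistent with $\tau$ at $t$. Summing over the states of the root and multiplying by $p^{-|O|}$ gives $\hat P$.

The scope of $g_{t,\tau}$ is the set of observed nodes with home in the subtree of $t$. So the products and sums satisfy the conditions on scopes. After deleting zero terms and absorbing constants into weights, we have an spn. Each tree node contributes at most $(qp^2)^{3r}$ terms. □

**Theorem 2** *Given a $q$-network of sampling width $k$ and $0<\varepsilon\le1$, a randomized algorithm builds an spn of size $(nq/\varepsilon)^{O(k)}$ that is an $\varepsilon$-approximation with probability at least $3/4$. Its running time is $(nq/\varepsilon)^{O(k)}$ times a fixed polynomial in the size of the tables.*

**Proof:** Find a junction tree by Theorem 1. Choose a prime $p\ge2nq/\varepsilon^2$ with $p=O(nq/\varepsilon^2)$, and apply Proposition 7. Let $\chi^2$ denote the sum in Proposition 6. Then
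$$E\chi^2\le e^{\varepsilon^2/2}-1\le\varepsilon^2.\tag{4}$$
By Markov's inequality, $\chi^2\le4\varepsilon^2$ with probability at least $3/4$. By Cauchy–Schwarz, $\mathrm{TV}(P,\hat P)\le\frac12\sqrt{\chi^2}$. □

### 4.2 COPING WITH EVIDENCE

To answer a single query we can use a smaller graph. Let $Z$ be the evidence variables, let $y$ be the query variable, and take $O=Z\cup\{y\}$. Let $G'$ be obtained by deleting all arcs that leave observed nodes, and put $k'=k(G',O)\le k$.

**Corollary 1** *Given evidence $\mathbf z$, we can compute estimates $\hat P(\mathbf z)$ and $\hat P(y\mid\mathbf z)$ in the time of Theorem 2 with $k'$ in place of $k$. Averaging over the algorithm's choices and over $\mathbf z$ drawn from $P$,*
$$E\Big(\frac{\hat P(\mathbf z)}{P(\mathbf z)}-1\Big)^2\le\varepsilon^2,\qquad E\,\mathrm{TV}\big(P(y\mid\mathbf z),\hat P(y\mid\mathbf z)\big)\le\varepsilon.$$

**Proof:** Perform coded sampling on $G$. For each of the at most $q$ configurations $\mathbf o$ extending $\mathbf z$, substitute $\mathbf o$ for the observed parents in all response functions. This gives response functions on $G'$, and eq. (2) is unchanged. By induction from parents to children, a seed produces $\mathbf o$ in $G$ exactly when it does so in $G'$. So Proposition 7, applied to $G'$, computes $\hat P(\mathbf o)$.

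The first bound follows from eq. (4), since marginalizing cannot increase $\chi^2$. For the second, answer arbitrarily if $\hat P(\mathbf z)=0$. By the triangle inequality, the average conditional distance is at most $2\,\mathrm{TV}(P,\hat P)\le\sqrt{\chi^2}$. Its expectation is at most $\varepsilon$. □

The averaging is needed unless NP = RP. With one evidence variable we have $k'\le2$, and approximate inference for arbitrary evidence is already NP-hard in that case (Dagum-Luby 1993).

## 5 THE LOWER BOUND

Fix a well linked set $W$ of size $h\ge2$. Call $Z\subseteq O$ *balanced* if both $Z$ and its complement contain at least $h/3$ nodes of $W$. An spn may divide the variables differently in different branches. We therefore need one distribution that is hard across every balanced division.

We choose its chains by the cut-matching argument of (Khandekar et al. 2007).

**Proposition 8** *There is a list of M-chains with observed ends, consisting of $R\le6\ln h$ disjoint families, such that every balanced $Z$ contains exactly one end of at least $h/12$ chains of the list.*

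**Proof:** We build a multigraph on $W$ in rounds. We also maintain a distribution $\pi_x$ on $W$ for each $x\in W$, initially concentrated at $x$.

Suppose a partition $(W_1,W_2)$ with $h/3\le|W_1|\le|W_2|$ is crossed by fewer than $h/12$ edges. By eq. (1) and well linkedness, there is an integral flow of value $|W_1|$. Its paths match $W_1$ into $W_2$. Cutting them at the relay arcs gives a disjoint family of M-chains. Add this family to the list and the matching to the multigraph. For each matched pair $x,y$, replace $\pi_x$ and $\pi_y$ by their average.

To bound the number of rounds, let $e_x$ be the mass of $\pi_x$ on the side opposite to $x$, just before this round. Each earlier averaging within a side preserved the sum of these masses. Each averaging across the partition increased it by at most one. Hence $\sum_xe_x<h/12$.

A matched pair has $\delta=\mathrm{TV}(\pi_x,\pi_y)\ge1-e_x-e_y$. By Pinsker's inequality, averaging increases the sum of their entropies, in nats, by at least
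$$\delta^2\ge2\delta-1\ge1-2e_x-2e_y.$$
So each round adds at least $h/3-h/6=h/6$ to the total entropy, which never exceeds $h\ln h$. The process stops within $6\ln h$ rounds.

At the end, every balanced $Z$ is crossed by at least $h/12$ edges. Each such edge is a concatenation of its own chains, at least one of which has exactly one end in $Z$. □

We now define the tables. Let $d\ge1$ be an integer with $4Rd+1\le\log_2q$. Write $x_j,a_j,c_j,b_j,y_j$ for the distinguished nodes of chain $j$.

- Node $a_j$ draws a uniform string $\alpha_j\in\{0,1\}^d$, which is copied along legs 1 and 2. Node $b_j$ draws $\beta_j$, which is copied along legs 3 and 4. All strings are independent.
- Node $c_j$ knows both strings, from its parents or its own draws. It computes their inner product modulo 2.
- Every hidden node *reports* to one fixed child. Every node stores a *parity bit*: the sum modulo 2 of the inner products it computes and the parity bits reported to it.

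Each node stores at most $4R$ strings and one bit, so this is a $q$-network.

For any configuration of $O$, read $\alpha_j$ from $x_j$ and $\beta_j$ from $y_j$. Let $\xi$ be the tuple of all these strings, and put
$$\varphi=(-1)^{\sum_j\langle\alpha_j,\beta_j\rangle+\sum_{v\in O}\mathrm{parity}(v)} .$$
Every inner product is counted in the parity bit of exactly one observed node. So under $P$, the tuple $\xi$ is uniform and $\varphi=1$.

The next proposition shows that a product distribution cannot imitate both properties.

**Proposition 9** *Let $Z$ be balanced, and let $Q'$ be a distribution making $Z$ independent of $O\setminus Z$. There is an event $F$ with*
$$P(F)\le16\cdot2^{-dh/24},\qquad Q'(\varphi=1\text{ and not }F)\le5/8.$$

**Proof:** Write $\xi=(\xi_1,\xi_2)$ according to the side from which each string is read. Then
$$\varphi=\varphi_1(\mathbf o_Z)\,\varphi_2(\mathbf o_{O\setminus Z})\,(-1)^{\langle\eta_1,\eta_2\rangle},$$
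where $\varphi_1,\varphi_2$ are signs and $\eta_i$ consists of $\rho\ge dh/12$ distinct bits of $\xi_i$.

The law of $\xi_i$ under $Q'$ is a mixture of uniform distributions on its nested upper level sets. Keep the conditional law of each side given $\xi_i$ unchanged. This expresses $Q'$ as a mixture of product distributions, in each of which $\xi$ is uniform on a rectangle $F_1\times F_2$.

The *density* of a set is its probability under the uniform distribution. Put $\theta=16\cdot2^{-dh/12}$. Let $F$ be the event that $\xi$ lies in one of these rectangles of density at most $\theta$.

Let $\lambda_i$ be the density of the smallest level set containing $\xi_i$, or 1 if there is none. Under $P$ the two $\lambda_i$ are independent. Nesting gives $P(\lambda_i\le t)\le t$, so $E\lambda_i^{-1/2}\le2$. By Markov's inequality,
$$P(F)\le P(\lambda_1\lambda_2\le\theta)\le4\sqrt\theta=16\cdot2^{-dh/24}.$$

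Now take a component whose rectangle has density $\lambda>\theta$. Its mean of $\varphi$ is
$$\lambda^{-1}E_{\mathrm{unif}}\big[f_1(\xi_1)f_2(\xi_2)(-1)^{\langle\eta_1,\eta_2\rangle}\big]$$
for functions with $|f_i|\le\mathbf 1_{F_i}$. Average out the bits outside $\eta_1,\eta_2$ and use the orthogonality of the Hadamard matrix (Lindsey's lemma). The expectation is then at most $2^{-\rho/2}\|f_1\|_2\|f_2\|_2\le2^{-\rho/2}\sqrt\lambda$ in absolute value.

So the mean of $\varphi$ is at most $2^{-\rho/2}/\sqrt\theta\le1/4$, and this component gives $\varphi=1$ probability at most $5/8$. All other components are supported in $F$. □

The following decomposition is standard for such circuits; see (Martens-Medabalimi 2014).

**Proposition 10** *A distribution computed by an spn of size $s$ is a mixture of at most $s$ distributions, each making some balanced set independent of its complement.*

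**Proof:** Make all products binary, leaving at most $s$ nodes. Expand the spn as a sum of trees by choosing one child at each sum node. In each tree, walk down from the root. At a product, take the child whose scope contains more nodes of $W$, with a fixed rule for ties. Stop at the first node $g$ whose scope contains at most $2h/3$ nodes of $W$.

Such a node exists because $h\ge2$, and its scope is balanced. Its selection does not depend on the choices below it. So the trees selecting $g$ sum to the function computed by $g$ times a nonnegative function of the remaining variables. Normalizing the nonzero terms gives the mixture. □

**Theorem 3** *There is an absolute constant $c>0$ with the following property. For every $(G,O)$ of sampling width $k\ge7$ and every $q\ge k^{18}$, there is a $q$-network on $G$ all of whose $1/4$-approximations have size at least*
$$2^{-7}\,q^{\,ck/\log k}.$$

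**Proof:** Theorem 1 gives a well linked set of size $h=\lceil k/3\rceil-1\ge\max(2,k/5)$. Put
$$d=\Big\lfloor\frac{\log_2q-1}{24\ln h}\Big\rfloor .$$
Since $24\ln h\le17\log_2k$, we have $d\ge1$, and hence $d\ge\log_2q/(96\ln h)$. Also $4Rd+1\le\log_2q$, so the construction above applies.

Let $Q$ be computed by a $1/4$-approximation of size $s$. Apply Proposition 9 to each term given by Proposition 10. Let $\Gamma$ be the event that $\varphi=1$ and none of the resulting events $F$ occurs. Then
$$Q(\Gamma)\le5/8,\qquad P(\Gamma)\ge1-16s\,2^{-dh/24}.$$
These differ by at most $1/4$. Therefore $s\ge2^{dh/24-7}\ge2^{-7}q^{h/(2304\ln h)}$. □

Combining the two bounds gives the characterization.

**Theorem 4** *For any class of pairs $(G,O)$, the following are equivalent.*

1. *The sampling width is bounded on the class.*
2. *For all $q$ and $\varepsilon$, and every $q$-network on the class, a randomized algorithm finds with probability at least $3/4$ an $\varepsilon$-approximation of size polynomial in $n$, $q$ and $1/\varepsilon$. It runs in time polynomial in these quantities and the size of the tables.*
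3. *For all $q$, every $q$-network on the class has a $1/4$-approximation of size at most a fixed polynomial in $n$ and $q$.*

**Proof:** Theorem 2 gives (1)⇒(2), and (2)⇒(3) is immediate. Assume (3), with a polynomial of degree $\Delta$. Fix a member with $k\ge7$ and let $q\to\infty$. Theorem 3 gives $ck/\log k\le\Delta$, which bounds $k$. □

Let us return to the example of Section 2, to see that approximation is essential. Take a single epoch, with a hidden network on $\theta_1,\dots,\theta_m$. Let $y_i$ be uniform on the states of $\theta_i$. Set $u_i=1$ exactly when $u_{i-1}=1$ and $y_i=\theta_i$, with $u_0=1$.

Then $P(\mathbf y,u_m=1)$ is proportional to the probability that $\theta=\mathbf y$. So an exact spn for $P$ yields one for the hidden network. Give that network bounded degree and treewidth $\Omega(m)$, and take its tables from Theorem 3, applied with all its nodes observed and $q=m^{18}$. Every exact spn for $P$ then has size $2^{\Omega(m)}$. Theorem 2 nevertheless gives approximations of size polynomial in $m$ and $1/\varepsilon$.

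## 6 CONCLUDING REMARKS

We have characterized the classes of dags whose observed distributions can always be approximated by spns of size polynomial in the numbers of variables and states. Without hidden variables the criterion is bounded treewidth, so allowing an error adds no new classes. With hidden variables it is the strictly weaker condition of bounded sampling width. In terms of separating sets, it suffices to intercept the chains with at most one head to head node.

Several questions remain. The exponents in Theorems 2 and 3 differ by a factor of order $\log k$, and we have not tried to make the constants practical. The lower bound needs a number of states polynomial in $k$, so it does not classify binary networks. It concerns spns with nonnegative weights, and does not show that Corollary 1 is optimal among all inference algorithms. Finally, we do not know whether the size in Theorem 2 can be reduced to $f(k,q)$ times a fixed polynomial in $n/\varepsilon$.
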